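# A GLOBALLY CONVERGENT NEWTON METHOD FOR PROPER HOLOMORPHIC SYSTEMS AND COMPLEX EIGENPAIRS OF GENERAL TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton-type methods with a line search can stall where the Jacobian is singular. We show that, for holomorphic systems, complex step lengths and a weighted residual remove this obstacle. Let $F$ be a square holomorphic system on the ball of radius $R$ about the starting point. Suppose that its second derivative is bounded by $L$, and that $\|F\|$ is at least twice its initial value on the boundary. Then the $k$-th iterate has residual at most $165LR^2/\sqrt k$, in every dimension and with no rank condition. Among deterministic methods that evaluate $F$ and $F'$, this is the best dimension-free bound up to a constant. With second and third derivatives, the method converges quarticly whenever it accumulates at a nondegenerate zero. A projective version gives the residual rate $k^{-1/2}$ for complex H- and Z-type eigenpairs of every tensor, from every starting vector. We also give a cubic system in $\mathbb C^3$ on which Newton's method with the usual step halving fails from an open set of starting points.

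**Key words:** *global convergence, Newton method, quartic convergence, tensor eigenvalue, evaluation complexity*

**Mathematics Subject Classification:** *15A18, 15A69, 65H10, 65Y20*

## 1 Introduction

Let $\mathcal A=(a_{i_1\cdots i_m})$ be a complex tensor of order $m\ge3$ and dimension $n$, and write

$$\mathcal Ax^{m-1}=\Big(\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}\Big)_{1\le i\le n}.$$

We consider the eigenvalue problem

$$\mathcal Ax^{m-1}=\lambda\,q(x),\qquad \|x\|=1. \tag{1.1}$$

The choices $q(x)=x^{[m-1]}=(x_i^{m-1})_i$ and $q(x)=x$ give the H- and Z-eigenvalue equations of Qi [17]. The choice $q(x)=\mathcal Bx^{m-1}$ gives the generalized problem of Chang, Pearson and Zhang [6]. A general real tensor need not have a real eigenpair, so we allow complex solutions, normalized in the Hermitian norm as in [11].

Ni and Qi [15] applied Newton's method to nonnegative tensors, and Yang and Ni [22] gave a cubically convergent method. Yang, Liu and Ni [21] obtained order four for general tensors from one LU-decomposition per iteration, and globalized their method by a Wolfe line search on $\frac12\|F\|^2$. Their global argument [21, Theorem 4.3] needs a nonsingular Jacobian at the limit of the iterates, which the line search does not ensure.

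The difficulty is classical. Powell [16] showed that Newton's method with exact line search can converge to a point that is not even stationary; see also Byrd, Marazzi and Nocedal [4]. Nesterov [14] obtained global bounds for reaching a solution under uniform nondegeneracy of the Jacobian. Without it, the bounds of Cartis, Gould and Toint [5] give either a small residual or an approximately stationary point. For real maps, even finding a Brouwer fixed point takes a number of function values exponential in the dimension [8].

More is known over $\mathbb C$. Hirsch and Smale [9] gave Newton-type algorithms that succeed from almost every point, and Shub and Smale [18] gave a generally convergent iteration for polynomial systems. For one polynomial in one variable, Kalantari [10] used modified directions near critical points, and Sumi [20] used random complex step lengths. Homotopy methods apply to tensor eigenpairs [7], and have polynomial average cost for Gaussian tensors [2] and polynomial smoothed cost for homogeneous systems [3]. They start from a solution of an auxiliary problem, and their bounds depend on the dimension.

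In this paper we keep the Newton direction and change the line search: the step length is multiplied by one of $1,\mathrm i,-1,-\mathrm i$, and the residual is weighted. All results are in exact arithmetic.

* For a holomorphic system satisfying the boundary condition (2.1), we prove $\|F(\omega_k)\|\le165LR^2/\sqrt k$ (Theorem 4.1). The condition holds for every proper entire map and every starting point, once $R$ is large. Convergence to a nondegenerate zero is quartic (Theorem 4.2).
* For (1.1), with $q$ vanishing only at $0$, the residual is $O(k^{-1/2})$ for every tensor and every starting vector. For $q(x)=x$ the bound relative to $\|\mathcal A\|$ is independent of both $m$ and $n$ (Theorem 4.3).
* In unrestricted dimension, every deterministic method using $F$ and $F'$ needs a number of evaluations of order $(LR^2/\varepsilon)^2$ to reach residual $\varepsilon$. Thus the damped Newton method is optimal (Theorem 5.1).
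* If derivatives up to order three are available, as in [21], then $O(1/\varepsilon)$ evaluations suffice under (2.1), not counting the work between evaluations (Theorem 5.2).
* Complex arithmetic alone is not enough. Real step halving with the Armijo or Wolfe test can fail on an open set (Theorem 5.3).

Two earlier ideas lie behind the method. The complex Hessian of $\log\|F\|$ is degenerate for a square system, and perturbing such a function by a multiple of $\|\omega\|^2$ is a standard device for the complex Monge–Ampère equation [1]. Making progress through the second-order growth of $\|\omega\|^2$ is the principle of the Hessian descent of Subag [19] and Montanari and Subag [12] for random real problems.

## 2 Preliminaries

We write $\|\cdot\|$ for the Hermitian norm and $x^*$ for the conjugate transpose. Consider a square system $F(\omega)=0$ in $\mathbb C^n$, a starting point $\omega_0$ with $F(\omega_0)\ne0$, and the ball $\mathbb B=\{\omega:\|\omega-\omega_0\|\le R\}$.

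**Assumption 2.1.** The map $F$ is holomorphic in a neighborhood of $\mathbb B$, and

$$\|F(\omega)\|\ge2\|F(\omega_0)\|\qquad\text{for all }\omega\in\partial\mathbb B. \tag{2.1}$$

This takes the place of the usual assumption of a bounded level set. It holds for all large $R$ if $F$ is entire and proper, that is, $\|F(\omega)\|\to\infty$ as $\|\omega\|\to\infty$. The existence of a zero is not assumed.

For $p\ge1$, let $L_p>0$ satisfy $\|F^{(p+1)}(\omega)e^{p+1}\|\le L_p$ for all $\omega\in\mathbb B$ and all unit vectors $e$. Put $L=L_1$. Our merit function is

$$f(\omega)=\|F(\omega)\|\exp\Big(-\frac{\|\omega-\omega_0\|^2}{4R^2}\Big)\quad(\omega\in\mathbb B), \tag{2.2}$$

with $f=+\infty$ outside $\mathbb B$. On $\mathbb B$ we have

$$f\le\|F\|\le1.285f. \tag{2.3}$$

If $F'(\omega)$ is nonsingular, the Newton direction $a$, the Chebyshev direction $b$ and the quartic direction $c$ of [21] are defined by

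$$\begin{aligned}F'(\omega)a&=-F(\omega),\\ F'(\omega)b&=-F(\omega)-\tfrac12F''(\omega)a^2,\\ F'(\omega)c&=-F(\omega)-\tfrac12F''(\omega)b^2-\tfrac16F^{(3)}(\omega)b^3.\end{aligned} \tag{2.4}$$

A zero is called *nondegenerate* if the Jacobian is nonsingular there.

**Lemma 2.2** ([21, Theorem 4.4 and its proof])**.** *Let $\zeta$ be a nondegenerate zero and $h=\zeta-\omega$. Then $\|a-h\|=O(\|h\|^2)$ and $\|c-h\|=O(\|h\|^4)$ as $\omega\to\zeta$. The constants depend only on local bounds for $(F')^{-1}$ and the first four derivatives of $F$.*

*Proof.* Taylor's formula at $\omega$ gives $F'h=-F-\frac12F''h^2-\frac16F^{(3)}h^3+O(\|h\|^4)$. Subtracting this from the three equations (2.4) in turn gives errors of orders two, three and four. □

For (1.1) we take $q(x)=x$ or $q(x)=\mathcal Bx^{m-1}$, and assume that

$$0<\beta\le\|q(x)\|\le1\qquad\text{for all }x\in\mathbb C^n\text{ with }\|x\|=1. \tag{2.5}$$

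This holds with $\beta=1$ for $q(x)=x$, and with $\beta=n^{-(m-2)/2}$ for $q(x)=x^{[m-1]}$. After scaling $\mathcal B$, it holds whenever $\mathcal Bx^{m-1}$ has no nonzero complex root.

Put $\|\mathcal A\|=\max_{\|x\|=1}\|\mathcal Ax^{m-1}\|$. For a unit vector $x$, define

$$\lambda(x)=\frac{q(x)^*\mathcal Ax^{m-1}}{\|q(x)\|^2},\qquad v(x)=\mathcal Ax^{m-1}-\lambda(x)q(x),\qquad r(x)=\|v(x)\|. \tag{2.6}$$

For other $x\ne0$ set $r(x)=r(x/\|x\|)$. Since $\lambda(x)$ is the least squares choice of $\lambda$,

$$v(x)\perp q(x),\qquad r(x)\le\|\mathcal A\|,\qquad|\lambda(x)|\le\|\mathcal A\|/\beta. \tag{2.7}$$

The residual bounds the backward error: $(\lambda(x),x)$ is an exact eigenpair of $\mathcal A-v(x)\otimes\bar x\otimes\cdots\otimes\bar x$, which is at Frobenius distance $r(x)$ from $\mathcal A$.

## 3 A Newton Algorithm with Complex Step Lengths

We first establish a descent property, then state the algorithm for general systems, and finally adapt it to tensors.

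### 3.1 Descent along the complex Newton line

At every point with $F(\omega)\ne0$ there are a unit vector $e$ and a number $\sigma\ge0$ with

$$F'(\omega)e=-\sigma F(\omega). \tag{3.1}$$

If $F'(\omega)$ is nonsingular, take $e=a/\|a\|$ and $\sigma=1/\|a\|$. Otherwise take a null vector and $\sigma=0$. The next lemma shows that moving along $e$ raises $\log\|F\|$ on average only to fourth order, however small $\sigma$ is.

**Lemma 3.1.** *Let $r,L>0$, $0\le\sigma\le\sqrt{2L/r}$ and $\rho=\frac14\sqrt{r/L}$. Let $g$ be a vector function, holomorphic near the disc $|s|\le\rho$, such that $\|g(0)\|=r$ and*

$$\|g(s)-(1-\sigma s)g(0)\|\le\tfrac12L|s|^2 \tag{3.2}$$

*on this disc. Then for $0<\eta\le\rho$,*

$$\frac14\sum_{j=0}^3\log\|g(\mathrm i^j\eta)\|\le\log r+\frac{128L^2\eta^4}{r^2}. \tag{3.3}$$

*Proof.* Write $g(s)=\alpha(s)g(0)+w(s)$ with $w(s)\perp g(0)$. Then $\alpha$ is holomorphic and $\alpha(0)=1$. By (3.2),

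$$|\alpha(s)-1|\le\sigma\rho+\frac{L\rho^2}{2r}\le\frac{\sqrt2}4+\frac1{32}<0.385,\qquad\|w(s)\|\le\tfrac12L|s|^2 .$$

Hence $\log\alpha$ is holomorphic on the disc, and $|\log\alpha|\le-\log0.615<0.487$.

The function $\frac14\sum_j\log\alpha(\mathrm i^js)$ vanishes to order at least four at $0$. By the Schwarz lemma, its modulus at $s=\eta$ is at most $0.487(\eta/\rho)^4\le125L^2\eta^4/r^2$. Finally,

$$\log\|g\|=\log r+\operatorname{Re}\log\alpha+\frac12\log\Big(1+\frac{\|w\|^2}{r^2|\alpha|^2}\Big),$$

and for $|s|=\eta$ the last term is at most $L^2\eta^4/r^2$. This proves (3.3). □

The weight in (2.2) gains to second order on the same four points. This suggests the sufficient descent condition

$$\min_{0\le j\le3}f(\omega+\mathrm i^j\eta e)\le\exp\Big(-\frac{\eta^2}{8R^2}\Big)f(\omega). \tag{3.4}$$

**Lemma 3.2.** *Let Assumption 2.1 hold. Suppose that $0<f(\omega)\le f(\omega_0)$, put $r=\|F(\omega)\|$, and let $e,\sigma$ satisfy (3.1).*

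*(i) If $\sigma^2\ge2L/r$, then $f(\omega+e/\sigma)\le\min\{f(\omega)/2,\ 2LR^2\}$.*

*(ii) If $\sigma^2<2L/r$, then $r\le16LR^2$, and (3.4) holds for all $0<\eta\le r/(32LR)$.*

*Proof.* Put $g(s)=F(\omega+se)$. Since $\mathbb B$ is convex, Taylor's formula gives (3.2) whenever $\omega+se\in\mathbb B$. By (2.3) we have $r\le1.285\|F(\omega_0)\|$, so (2.1) gives

$$\|F\|>1.5\,r\quad\text{on }\partial\mathbb B. \tag{3.5}$$

(i) For $0\le s\le1/\sigma$, as long as $\omega+se\in\mathbb B$, (3.2) gives $\|g(s)\|\le1.25r$. By (3.5) this segment cannot reach $\partial\mathbb B$, so it lies in $\mathbb B$ and $1/\sigma\le2R$. Therefore

$$f(\omega+e/\sigma)\le\|g(1/\sigma)\|\le\frac L{2\sigma^2}\le\min\{r/4,\ 2LR^2\},$$

and $r/4\le f(\omega)/2$ by (2.3).

(ii) Let $\rho$ be as in Lemma 3.1. For $|s|\le\rho$, as long as $\omega+se\in\mathbb B$, (3.2) gives $\|g(s)\|\le1.385r$. By (3.5) the whole disc lies inside $\mathbb B$. Thus $\rho\le R$, which means $r\le16LR^2$.

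Now let $\eta\le r/(32LR)=\rho^2/(2R)$, so that $\eta\le\rho$. We have

$$\frac14\sum_{j=0}^3\|\omega+\mathrm i^j\eta e-\omega_0\|^2=\|\omega-\omega_0\|^2+\eta^2 .$$

Together with Lemma 3.1, this gives

$$\frac14\sum_{j=0}^3\log f(\omega+\mathrm i^j\eta e)-\log f(\omega)\le\frac{128L^2\eta^4}{r^2}-\frac{\eta^2}{4R^2}\le-\frac{\eta^2}{8R^2}. \tag{3.6}$$

The minimum is at most the average, so (3.4) holds. □

### 3.2 The algorithm for holomorphic systems

**Algorithm 3.1** (Newton algorithm with complex step lengths)**.**

Step 0. Choose $\omega_0$ and $R$. Set $\Delta:=R$ and $k:=0$.

Step 1. If $F(\omega_k)=0$, stop.

Step 2. Factorize $F'(\omega_k)$. If it is singular, let $e_k$ be a unit null vector and go to Step 4. Otherwise compute $a_k,b_k,c_k$ from (2.4), and set $e_k=a_k/\|a_k\|$.

Step 3. Of the points $\omega_k+a_k$ and $\omega_k+c_k$, take one with the smaller value of $f$. If this value is at most $f(\omega_k)/2$, call the point $\omega_{k+1}$ and go to Step 5.

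Step 4. Let $\eta_k$ be the first of $\Delta,\Delta/2,\Delta/4,\dots$ for which (3.4) holds with $\omega_k$ and $e_k$. Let $\omega_{k+1}$ be a best one of the four points, and set $\Delta:=2\eta_k$.

Step 5. Set $k:=k+1$ and go to Step 1.

**Remark 3.3.** The constant $L$ is not an input, and each iteration uses one factorization. If $b_k$ and $c_k$ are omitted, only $F$ and $F'$ are evaluated. We call this the *first-order version*. Wherever the Jacobian is nonsingular, it is the damped Newton method $\omega_{k+1}=\omega_k+t_ka_k$ with $t_k\in\mathbb C$.

### 3.3 The algorithm for tensor eigenvalue problems

Over $\mathbb C$ the normalization $\mathcal Bx^m=1$ of [21] does not bound $x$, so we renormalize at each iteration. The normalization then supplies the weight, and the ordinary residual serves as the merit function.

For a unit vector $x_k$, put $\omega_k=(x_k,\lambda(x_k))$ and

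$$F_k(x,\lambda)=\begin{pmatrix}\mathcal Ax^{m-1}-\lambda q(x)\\x_k^*x-1\end{pmatrix}. \tag{3.7}$$

An eigenpair with unit eigenvector $y$ is called nondegenerate if it is a nondegenerate zero of (3.7) with $x_k=y$.

**Algorithm 3.2** (Tensor algorithm)**.**

Step 0. Choose a unit vector $x_0$. Set $R=(m-1)^{-1/2}$, $\Delta:=R$, $k:=0$ and $f(x,\lambda)=r(x)$.

Step 1. If $r(x_k)=0$, stop.

Step 2. Apply Steps 2–4 of Algorithm 3.1 to $F_k$ at $\omega_k$, rescaling $e_k$ by a positive factor so that its $x$-part has norm one. Let $x$ be the $x$-part of the accepted point.

Step 3. Set $x_{k+1}=x/\|x\|$ and $k:=k+1$, and go to Step 1.

Every trial point satisfies $x_k^*x=1$, so $x\ne0$. The rescaling is also possible: if $e=(0,\mu)$ satisfied (3.1), then $\mu q(x_k)=\sigma v(x_k)$, which forces $\mu=0$ by (2.7).

**Lemma 3.4.** *Let (2.5) hold and $r=r(x_k)>0$. Let $e=(u,\mu)$, with $\|u\|=1$, satisfy (3.1) for $F_k$ at $\omega_k$. Then both conclusions of Lemma 3.2 hold at $\omega_k$ for the $f$ and $R$ of Algorithm 3.2, with $L$ defined by*

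$$LR^2=28\|\mathcal A\|/\beta^2 .$$

*Proof.* Write $x=x_k$, $\lambda=\lambda(x)$ and $v=v(x)$. Define

$$h(s)=\mathcal A(x+su)^{m-1}-\lambda q(x+su),\qquad g(s)=h(s)-s\mu\,q(x+su).$$

Equation (3.1) says that $u\perp x$ and $h'(0)=\mu q(x)-\sigma v$.

For $|s|\le R$ we have $\|x+su\|^{m-1}\le\exp(1/2)<1.65$. Hence $\|q(x+su)\|\le1.65$ and, by (2.7), $\|h(s)\|\le3.3\|\mathcal A\|/\beta$. Cauchy's estimate gives $R\|h'(0)\|\le3.3\|\mathcal A\|/\beta$. Since $v\perp q(x)$, it follows that

$$R|\mu|\le3.3\|\mathcal A\|/\beta^2,\qquad R\sigma r\le3.3\|\mathcal A\|/\beta .$$

Thus, for $|s|\le R$,

$$\|g(s)-(1-\sigma s)v\|\le(3.3+3.3\cdot1.65+1+3.3)\frac{\|\mathcal A\|}{\beta^2}\le\frac12LR^2 .$$

The function inside the norm vanishes to second order at $0$. By the Schwarz lemma, (3.2) holds for $|s|\le R$.

By homogeneity and the least squares choice of $\lambda(\cdot)$,

$$r(x+su)\le\|g(s)\|(1+|s|^2)^{-(m-1)/2}\le\|g(s)\|\exp\Big(-\frac{|s|^2}{4R^2}\Big)\qquad(|s|\le R). \tag{3.8}$$

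Here we used $\log(1+t)\ge t/2$ on $[0,1]$. Moreover $r\le\|\mathcal A\|\le LR^2/28$.

In case (i) we therefore have $1/\sigma\le R$, and (3.2) gives $r(x+u/\sigma)\le r/4$, which proves the claim. In case (ii) we have $r\le16LR^2$ and $\rho\le R$. Lemma 3.1 and (3.8) then give (3.6), and hence (3.4). □

**Remark 3.5.** For fixed $m$, the Jacobian, the right-hand sides of (2.4) and each trial residual cost $O(n^m)$ operations by nested contractions, as in [21, Section 3.2]. The factorization costs $O(n^3)$.

## 4 Convergence Analysis

The statements below concern the iterates that are generated. If an algorithm stops, it has found an exact solution.

**Theorem 4.1.** *Under Assumption 2.1, Algorithm 3.1 and its first-order version are well defined, and*

$$\|F(\omega_k)\|\le\frac{165\,LR^2}{\sqrt k}\qquad(k\ge1). \tag{4.1}$$

*For $0<\varepsilon\le LR^2$, they reach $\|F(\omega_k)\|\le\varepsilon$ with $O((LR^2/\varepsilon)^2)$ evaluations of $F$ and its derivatives. The implied constant is absolute.*

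*Proof.* Write $f_k=f(\omega_k)$. These values decrease, so Lemma 3.2 applies at every iterate that is not a zero. In case (i) we have $e_k/\sigma=a_k$, and Step 3 succeeds. Hence Step 4 is reached only in case (ii), where it terminates.

We claim that, whenever Step 4 is executed,

$$\eta_k\ge\frac{f_k}{64LR}. \tag{4.2}$$

The initial value $\Delta$ satisfies this bound. At the first execution this holds because $\Delta=R$ and $f_k\le16LR^2$. At later ones it holds by induction, because $f_k$ decreases. If $\eta_k\ne\Delta$, then $2\eta_k$ was rejected, so $2\eta_k>\|F(\omega_k)\|/(32LR)\ge f_k/(32LR)$. This proves (4.2).

After Step 4, (3.4) and (4.2) give

$$f_{k+1}^{-2}\ge f_k^{-2}\Big(1+\frac{\eta_k^2}{4R^2}\Big)\ge f_k^{-2}+(128LR^2)^{-2}. \tag{4.3}$$

In either case of Lemma 3.2 at $k=0$, we have $f_1\le16LR^2$. If Step 3 succeeds at some $k\ge1$, then $f_{k+1}^{-2}\ge4f_k^{-2}$, so the final bound in (4.3) holds again. Summation gives $f_k\le128LR^2/\sqrt k$, and (4.1) follows from (2.3).

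It remains to count evaluations. Residual $\varepsilon$ is reached after $K\le\lceil(165LR^2/\varepsilon)^2\rceil$ iterations. An execution of Step 4 that tries $j$ radii multiplies $\Delta$ by $2^{2-j}$. Throughout these iterations $\Delta\ge\varepsilon/(42LR)$, by (4.2) and (2.3). Hence at most $2K+\log_2(42LR^2/\varepsilon)$ radii are tried in total, each at four points. □

**Theorem 4.2.** *Under Assumption 2.1, every accumulation point of the iterates of Algorithm 3.1 is a zero of $F$. If one of them, $\zeta$, is nondegenerate, then $\omega_k\to\zeta$, Step 3 succeeds for all large $k$, and*

$$\|\omega_{k+1}-\zeta\|=O(\|\omega_k-\zeta\|^4).$$

*Proof.* The first statement follows from (4.1). By (2.1), $\zeta$ is an interior point of $\mathbb B$. Near $\zeta$, the value $f(\omega)$ lies between two positive multiples of $\|\omega-\zeta\|$.

Suppose that $\delta=\|\omega_k-\zeta\|$ is small. By Lemma 2.2, both points in Step 3 are within $O(\delta^2)$ of $\zeta$, and the smaller merit value is $O(\delta^4)$. So Step 3 succeeds, and $\|\omega_{k+1}-\zeta\|=O(\delta^4)\le\delta/2$. Induction completes the proof. □

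**Theorem 4.3.** *Let $q$ satisfy (2.5). For every tensor $\mathcal A$ and every unit vector $x_0\in\mathbb C^n$, Algorithm 3.2 is well defined, its residuals decrease, and*

$$\|\mathcal Ax_k^{m-1}-\lambda(x_k)q(x_k)\|\le\frac{3584\,\|\mathcal A\|}{\beta^2\sqrt k}\qquad(k\ge1). \tag{4.4}$$

*Every accumulation point of $(\lambda(x_k),x_k)$ is a complex eigenpair. If one of them is nondegenerate, then the sequence converges, and the angle $\delta_k$ between $x_k$ and the limiting complex line satisfies $\delta_{k+1}=O(\delta_k^4)$.*

*Proof.* The proof of $f_k\le128LR^2/\sqrt k$ in Theorem 4.1 uses only the acceptance rules and the conclusions of Lemma 3.2. Lemma 3.4 therefore gives (4.4). The statement on accumulation points follows by continuity.

Let $y$ be a nondegenerate unit eigenvector at which the $x_k$ accumulate. Suppose that the angle $\delta_k$ between $x_k$ and $\mathbb Cy$ is small. The vector $y/(x_k^*y)$, together with its eigenvalue, is a zero $\zeta_k$ of $F_k$.

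Multiplying an eigenvector by a unit scalar changes the Jacobian of (3.7) only by unitary factors. Hence, by continuity, the bounds required in Lemma 2.2 are uniform for small $\delta_k$.

We have $\|y/(x_k^*y)-x_k\|=\tan\delta_k$, and the formula for $\lambda(x)$ is smooth for $x\ne0$. Consequently $\|\omega_k-\zeta_k\|$ and $r(x_k)=\|F_k(\omega_k)\|$ are both comparable to $\delta_k$. The same comparison holds at every unit vector close to $\mathbb Cy$.

As in Theorem 4.2, one of the two full steps is accepted, and $\delta_{k+1}=O(\delta_k^4)$ from then on. Since $\|x_{k+1}-x_k\|=O(\delta_k)$, the sequence converges. □

**Remark 4.4.** The bound (4.4) also covers tensors with infinitely many eigenvector directions, such as the test problems TPIV and TPV of [21]. For fixed $m$ and $0<\varepsilon\le1$, the count in Theorem 4.1 and Remark 3.5 show that residual $\varepsilon\|\mathcal A\|$ costs $O(n^m\beta^{-4}\varepsilon^{-2})$ operations. For $q(x)=x$ this is linear in the number of entries of the tensor.

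## 5 Optimality and a Counterexample

### 5.1 A lower bound

A *deterministic method of order $p$* chooses points $\omega^1,\omega^2,\dots$. Each may depend on $n$, $R$, $L_p$, $\varepsilon$ and on the values of $F,F',\dots,F^{(p)}$ at the earlier points. The output counts as one of the points. We use a resisting oracle in the manner of Nemirovsky and Yudin [13].

**Theorem 5.1.** *Let $p\ge1$ and $L_p,R,\varepsilon>0$, and suppose that*

$$n=\Big\lfloor\Big(\frac{L_pR^{p+1}}{6(p+1)!\,\varepsilon}\Big)^{2/p}\Big\rfloor\ge1 .$$

*For every deterministic method of order $p$ there is a polynomial map $F:\mathbb C^n\to\mathbb C^n$ of degree $p+1$, satisfying Assumption 2.1 with $\omega_0=0$ and these constants, on which the method needs at least $n$ points to reach $\|F\|\le\varepsilon$.*

*Proof.* For an orthonormal basis $u_1,\dots,u_n$, put $\kappa=L_p/(p+1)!$ and

$$F_i(\omega)=\kappa(u_i^*\omega)^{p+1}\quad(i<n),\qquad F_n(\omega)=\kappa(u_n^*\omega)^{p+1}-2\varepsilon .$$

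For a unit vector $e$ we have $\|F^{(p+1)}e^{p+1}\|=L_p(\sum_i|u_i^*e|^{2p+2})^{1/2}\le L_p$. For $\|\omega\|=R$, the power mean inequality gives

$$\|F(\omega)\|\ge\kappa R^{p+1}n^{-p/2}-2\varepsilon\ge4\varepsilon=2\|F(0)\|.$$

So every basis gives an admissible map.

We choose the basis while the method runs. When it selects $\omega^k$, with $k<n$, take a unit vector $u_k\perp u_1,\dots,u_{k-1}$ such that $\omega^k\in\operatorname{span}(u_1,\dots,u_k)$. For $i>k$, the function $(u_i^*\omega)^{p+1}$ and its first $p$ derivatives vanish at $\omega^k$, however the basis is completed. The answers at $\omega^k$ are therefore determined, and are consistent with the final map. For that map $|F_n(\omega^k)|=2\varepsilon$ for all $k<n$. □

For $p=1$ the bound is $\lfloor(LR^2/(12\varepsilon))^2\rfloor$. Together with Theorem 4.1, it shows that the deterministic first-order complexity under Assumption 2.1, taken over all dimensions, is $\Theta((LR^2/\varepsilon)^2)$ for $\varepsilon\le LR^2/12$.

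### 5.2 The global value of higher derivatives

In Algorithm 3.1 the higher derivatives serve only the local order. They can also improve the global rate, if the Taylor model is minimized instead.

**Theorem 5.2.** *Let $p\ge2$. Under Assumption 2.1 there is a deterministic method of order $p$, using one point per iteration, such that*

$$\|F(\omega_k)\|\le3L_pR^{p+1}\Big(\frac{5(p-1)}k\Big)^{(p-1)/2}\qquad(k\ge1).$$

*Proof.* We use the classical minimum principle: if a square system $G$ is holomorphic near a compact convex set $D$ and has no zero in $D$, then $\|G\|$ attains its minimum on $\partial D$. To see this, apply (3.1) and Lemma 3.1 with $L$ large and $\eta$ small. They show that $\log\|G(\omega)\|-\delta\|\omega\|^2$ has no interior local minimum when $\delta>0$. Then let $\delta\to0$.

Let $T_k$ be the Taylor polynomial of degree $p$ of $F$ at $\omega_k$, and let $\tilde f$ be (2.2) with $T_k$ in place of $F$. Put

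$$f_k=f(\omega_k),\qquad\eta_k=\Big(\frac{f_k}{2L_pR^2}\Big)^{1/(p-1)},\qquad y_k=\frac{\eta_k^2}{R^2}.$$

Let $\omega_{k+1}$ minimize $\tilde f$ on $D_k=\{\omega\in\mathbb B:\|\omega-\omega_k\|\le\eta_k\}$.

If $y_0>1$, then $D_0=\mathbb B$, which contains a zero of $F$ by Theorem 4.1. Since $|f-\tilde f|\le L_pR^{p+1}/6$ on $\mathbb B$, we get $f_1\le L_pR^{p+1}/3$. Thus $f_1\le f_0$ and $y_1\le1$.

Now suppose that $y_k\le1$ and $0<f_k\le f_0$. On $D_k$,

$$|f-\tilde f|\le L_p\eta_k^{p+1}/6=y_kf_k/12 .$$

Define the holomorphic map

$$G(\omega)=T_k(\omega)\exp\Big(-\frac{\|\omega_k-\omega_0\|^2+2(\omega_k-\omega_0)^*(\omega-\omega_k)}{4R^2}\Big).$$

Then $\|G(\omega_k)\|=f_k$ and $\tilde f(\omega)=\|G(\omega)\|\exp(-\|\omega-\omega_k\|^2/(4R^2))$.

If $G$ has a zero in $D_k$, then $\min_{D_k}\tilde f=0$. Otherwise there is $w\in\partial D_k$ with $\|G(w)\|\le f_k$, and so $f(w)\le13f_0/12$. As $f>1.5f_0$ on $\partial\mathbb B$, we must have $\|w-\omega_k\|=\eta_k$. In both cases

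$$f_{k+1}\le\big(\exp(-y_k/4)+y_k/12\big)f_k\le(1-y_k/10)f_k .$$

It follows that $y_{k+1}^{-1}\ge y_k^{-1}+1/(5(p-1))$. Since $y_1\le1$, we obtain $y_k\le5(p-1)/k$. The result follows from $f_k=2L_pR^{p+1}y_k^{(p-1)/2}$ and (2.3). □

The hard maps of Theorem 5.1 for $p=1$ are quadratic, so they satisfy every bound $L_3$. Hence, on the class with fixed $L_1$, $L_3$ and $R$, deterministic first-order methods need $\Theta(\varepsilon^{-2})$ evaluations, while $O(\varepsilon^{-1})$ evaluations of order three suffice. This compares evaluations only. We do not claim that $\tilde f$ is cheap to minimize.

### 5.3 Real step lengths

Let $a$ be the Newton direction and $\phi(t)=\frac12\|F(\omega+ta)\|^2$. The Armijo and curvature conditions used in [21] are

$$\phi(t)\le\phi(0)+c_1t\phi'(0),\qquad|\phi'(t)|\le c_2|\phi'(0)|. \tag{5.1}$$

Over $\mathbb C$ the singular set of the Jacobian has real codimension two. One might therefore expect the usual line search to succeed from almost every complex starting point. The next theorem shows that it need not.

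**Theorem 5.3.** *There is a proper cubic map $F:\mathbb C^3\to\mathbb C^3$, with three zeros, all nondegenerate, that has the following property. Let $0<c_1<c_2<1/2$, and run Newton's method with the first $t\in\{1,\frac12,\frac14,\dots\}$ that satisfies the Armijo condition. Then, for a nonempty open set of starting points, every step satisfies both conditions (5.1), and the iterates converge to a point that is not stationary for $\|F\|^2$.*

*Proof.* Put $\gamma=2^{-1/3}$, $\tau=1-\gamma$, and

$$\nu=-\frac{(1+2\tau)(1+\gamma)}{\gamma\tau^3},\qquad\alpha=\frac1\tau-\frac\nu{1+\gamma},\qquad P(x,y)=\frac{\alpha-\nu}3x^3+\nu xy .$$

Define

$$F(x,y,z)=\Big(1+P,\ \ y-\frac{x^2}2,\ \ z-P-\frac2{3\tau^3}(x^3-3xy)\Big).$$

Then $\det F'=\alpha x^2+\nu y$ and $P=\frac13(\alpha+\frac\nu2)x^3+\nu xF_2$, where $\alpha+\nu/2>0$. Hence $F$ is proper and has exactly three zeros, all nondegenerate.

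*The orbit with prescribed steps.* Let $t_k=2^{-k}=\gamma^{3k}$. Consider a point with $x=\gamma^kX$ and $y=\gamma^{2k}Y$, where $(X,Y)$ is near $Q=(1,1/(1+\gamma))$ and $z$ is near $1$. Put $S=-1/(\alpha X^2+\nu Y)$, which equals $-\tau$ at $Q$. Solving the Newton equations gives

$$t_ka=\big(\gamma^k(S+O(t_k)),\ \gamma^{2k}(XS+O(t_k)),\ O(t_k)\big). \tag{5.2}$$

In the scaled variables with index $k+1$, the step $t_k$ therefore acts by

$$(X,Y)\mapsto\Big(\frac{X+S}\gamma,\ \frac{Y+XS}{\gamma^2}\Big)+O(t_k).$$

Without the error term, this map fixes $Q$. Its Jacobian there is

$$\begin{pmatrix}(1+2\alpha\tau^2)/\gamma&\nu\tau^2/\gamma\\(2\alpha\tau^2-\tau)/\gamma^2&(1+\nu\tau^2)/\gamma^2\end{pmatrix}.$$

The determinant is $\gamma^{-3}\big(1+2\tau+\nu\gamma\tau^3/(1+\gamma)\big)=0$, and the trace is $6\gamma+6\gamma^2-8\approx0.542$. So the map is a contraction near $Q$ in a suitable norm on $\mathbb C^2$.

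Let $U$ be the open ball of small radius $\delta$ about $Q$ in that norm, and let $k_0$ be large, depending on $\delta$. Start at index $k_0$ with $(X,Y)\in U$ and $|z-1|<\delta/2$, and use the steps $t_k$, $k\ge k_0$. Then $(X,Y)$ stays in $U$ and $|z-1|<\delta$. The iterates converge to a point $(0,0,z_\infty)$, where $F=(1,0,z_\infty)$. This point is not stationary, because $z_\infty\ne0$ and $\partial F/\partial z=(0,0,1)$.

*The line search selects these steps.* Write $t=\theta t_k$ and $F(\omega+ta)=(1-t)F(\omega)+E$. Then

$$\phi(t)=(1-t)^2\phi(0)+(1-t)\operatorname{Re}F(\omega)^*E+\tfrac12\|E\|^2. \tag{5.3}$$

By (5.2), both $E_1/t_k$ and $E_3/t_k$ are combinations of $\theta^2$ and $\theta^3$ with bounded coefficients. Moreover,

$$E_2=-\tfrac12\gamma^{2k}(S^2+O(t_k))\theta^2,\qquad\frac{E_1+E_3}{t_k}=O(t_k)\theta^2+\Big(-\frac{2S^3}{3\tau^3}+O(t_k)\Big)\theta^3 .$$

As $\delta\to0$ and $k_0\to\infty$, we have $F_1,F_3\to1$ and $\phi(0)\to1$ uniformly, while $F_2=O(\gamma^{2k})$. Hence

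$$\operatorname{Re}F(\omega)^*E=t_k(\xi_2\theta^2+\xi_3\theta^3),\qquad\xi_2\to0,\quad\xi_3\to\tfrac23 .$$

By (5.3), the polynomial $(\phi(\theta t_k)-\phi(0))/t_k$ tends coefficientwise to $-2\theta+\frac23\theta^3$. At $\theta=1$ the limit has value $-\frac43<-2c_1$ and derivative $0$. Thus $t_k$ satisfies (5.1) when $\delta$ is small and $k_0$ is large.

The earlier trial steps have $\theta\ge2$. If $t\le1/10$, the middle term of (5.3) is at least $0.9\cdot0.6\,\theta^3t_k\ge2.16t$, and the first term is at least $\phi(0)-2.1t$. So $\phi(t)>\phi(0)$. If $1/10<t\le1$, then $|E_2|$ is at least a positive constant times $\gamma^{-4k}$, and again $\phi(t)>\phi(0)$. All these steps are rejected, which completes the proof. □

Algorithm 3.1 converges quarticly on this map from every starting point, for every sufficiently large $R$, by Theorem 4.2.

Our global bounds concern the residual, and the solutions found may be nonreal even for real data. The constants have not been optimized, and no numerical experiments are reported. For $p\ge2$, Theorems 5.1 and 5.2 place the optimal deterministic exponent of $1/\varepsilon$ between $2/p$ and $2/(p-1)$; its exact value remains open.

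## References

[1] E. Bedford and B.A. Taylor, The Dirichlet problem for a complex Monge–Ampère equation, *Invent. Math.* 37 (1976) 1–44.

[2] P. Breiding, An efficient randomized homotopy method to approximate eigenpairs of tensors, arXiv:1512.03284.

[3] P. Bürgisser and F. Cucker, On a problem posed by Steve Smale, *Ann. of Math.* 174 (2011) 1785–1836.

[4] R.H. Byrd, M. Marazzi and J. Nocedal, On the convergence of Newton iterations to non-stationary points, *Math. Program.* 99 (2004) 127–148.

[5] C. Cartis, N.I.M. Gould and Ph.L. Toint, On the evaluation complexity of cubic regularization methods for potentially rank-deficient nonlinear least-squares problems and its relevance to constrained nonlinear optimization, *SIAM J. Optim.* 23 (2013) 1553–1574.

[6] K.C. Chang, K. Pearson and T. Zhang, On eigenvalue problems of real symmetric tensors, *J. Math. Anal. Appl.* 350 (2009) 416–422.

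[7] L. Chen, L. Han and L. Zhou, Computing tensor eigenvalues via homotopy methods, *SIAM J. Matrix Anal. Appl.* 37 (2016) 290–319.

[8] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* 5 (1989) 379–416.

[9] M.W. Hirsch and S. Smale, On algorithms for solving $f(x)=0$, *Comm. Pure Appl. Math.* 32 (1979) 281–312.

[10] B. Kalantari, A globally convergent Newton method for polynomials, arXiv:2003.00372.

[11] T.G. Kolda and J.R. Mayo, Shifted power method for computing tensor eigenpairs, *SIAM J. Matrix Anal. Appl.* 32 (2011) 1095–1124.

[12] A. Montanari and E. Subag, Solving overparametrized systems of random equations: I. Model and algorithms for approximate solutions, arXiv:2306.13326.

[13] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] Yu. Nesterov, Modified Gauss–Newton scheme with worst case guarantees for global performance, *Optim. Methods Softw.* 22 (2007) 469–483.

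[15] Q. Ni and L. Qi, A quadratically convergent algorithm for finding the largest eigenvalue of a nonnegative homogeneous polynomial map, *J. Glob. Optim.* 61 (2015) 627–641.

[16] M.J.D. Powell, A hybrid method for nonlinear equations, in: *Numerical Methods for Nonlinear Algebraic Equations*, P. Rabinowitz (ed.), Gordon and Breach, London, 1970, pp. 87–114.

[17] L. Qi, Eigenvalues of a real supersymmetric tensor, *J. Symb. Comput.* 40 (2005) 1302–1324.

[18] M. Shub and S. Smale, On the existence of generally convergent algorithms, *J. Complexity* 2 (1986) 2–11.

[19] E. Subag, Following the ground states of full-RSB spherical spin glasses, *Comm. Pure Appl. Math.* 74 (2021) 1021–1044.

[20] H. Sumi, Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods, arXiv:1608.05230.

[21] W. Yang, H. Liu and Q. Ni, A quarticly convergent method for eigenvalues of general tensors, *Pac. J. Optim.* 17 (2021) 467–485.

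[22] W. Yang and Q. Ni, A cubically convergent method for solving the largest eigenvalue of a nonnegative irreducible tensor, *Numer. Algorithms* 77 (2018) 1183–1197.
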